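\documentclass[11pt]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\begin{document}
\mainmatter
\newcommand{\Search}{\mathit{Search}}

\title{A Tight Inverse-Ackermann Bound for\\Solving Min-Max Problems by\\Black-Box Incremental Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A min-max problem asks when a monotone condition first holds as $n$ comparables are inserted in sorted order. For bottleneck paths and several games, the condition can be maintained incrementally, with the work bounded by an order-independent potential of range $\xi\geq 2n$. We determine the cost of the unsorted problem when such an algorithm is given as a black box that may be paused, copied and rolled back. For failure probability $\delta\leq 1/3$ it is $\Theta(\xi\,\alpha(\min(n,1/\delta)))$, where $\alpha$ is an inverse Ackermann function depending on $\xi/n$. The main result is the lower bound: for $\xi=O(n)$, no black-box method takes linear time deterministically, or even with probability $1-o(1)$. With $b$ random bits and no error, the optimal expected cost is $\Theta(\xi(1+\alpha(n)/2^b))$. The upper bounds are ordinary comparison-based algorithms. The lower bounds do not cover algorithms that inspect the underlying graph.
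\end{abstract}

\section{Incremental Min-Max Problems}

An instance of a \emph{min-max problem} \cite{Andersson} consists of $n\geq 2$ \emph{comparables} from a totally ordered set, together with a discrete structure that determines a min-max circuit on them. We break ties by index, and write $P(r)$ for the set of indices of the $r$ smallest comparables. The circuit corresponds to a monotone function $f:2^{[n]}\to\{0,1\}$ with $f(\emptyset)=0$ and $f([n])=1$. The \emph{answer} is the comparable of rank $r$, for the least $r$ with $f(P(r))=1$.

An \emph{incremental algorithm} for $f$ maintains a state representing a set $S\subseteq[n]$, initially empty. Asked to insert $e\notin S$, it runs for at least one step and then reports $f(S\cup\{e\})$. It has \emph{cost} $\xi$ if there is a potential $V:2^{[n]}\to\{0,\ldots,\xi\}$ such that every such insertion takes at most $V(S\cup\{e\})-V(S)$ steps. The typical example is a graph search, where $V$ measures the explored part of the graph. If the comparables are already sorted, the answer is found in $\xi$ steps. We ask what it costs when they are not.

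A \emph{reduction} knows $n$ and $\xi$, and must find the answer for every incremental algorithm of cost $\xi$. It has two kinds of \emph{operations}. It can compare two comparables, and it can execute one step of an insertion, learning only whether the insertion has ended and, if so, the reported bit. It may begin an insertion in any state obtained earlier, and may suspend and resume any number of insertions. Our lower bounds count operations only. Our upper bounds count all time spent on a random access machine with comparisons, given the initial state.

Let $A_1(x)=2^x$ and $A_{k+1}(x)=A_k^{(x)}(x)$ for integers $x\geq 2$, where the superscript denotes iteration, and put
\[
\alpha_x(m)=\min\{k\geq 1: A_k(x)\geq m\}.
\]
Throughout, $\xi\geq 2n$, $\rho=\lceil \xi/n\rceil$ and $1/0=\infty$.

\begin{theorem}
\label{thm:lower}
Let $0\leq\delta\leq 1/3$. A reduction that errs with probability at most $\delta$ on every instance needs $\Omega(\xi\,\alpha_\rho(\min(n,1/\delta)))$ operations in the worst case. In particular, a deterministic reduction needs $\Omega(\xi\,\alpha_\rho(n))$.
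\end{theorem}

\begin{theorem}
\label{thm:upper}
Let $0\leq\delta\leq 1/3$. Some reduction never errs and takes $O(\xi\,\alpha_\rho(\min(n,1/\delta)))$ time with probability at least $1-\delta$. For $\delta=0$ it is deterministic.
\end{theorem}

\begin{theorem}
\label{thm:bits}
Among reductions that never err and use at most $b$ random bits, the optimal expected cost on a worst-case instance is $\Theta(\xi(1+\alpha_\rho(n)/2^b))$, whether we count operations or time.
\end{theorem}

So when $\xi=O(n)$, linear expected time is attainable, and it takes $\log_2\alpha_\rho(n)\pm O(1)$ random bits. But no amount of randomness gives linear time with probability tending to one.

Gabow and Tarjan \cite{GT} solved the directed bottleneck path problem with a $\log^* n$ overhead over the sorted case. Punnen \cite{Punnen} and Andersson \cite{Andersson} made their method general, and the latter obtained $O(\xi(1+\log^*\xi-\log^*(\xi/n)))$ time for any min-max problem whose sorted version takes time $\xi$, incrementally or not. For bottleneck paths, Chechik et al.\ \cite{CKTZZ} gave a randomized improvement that still has a $\log^*$ factor on sparse graphs. Gorbachev \cite{Gorbachev} recently refuted their linear-time algorithm for the games of \cite{AHMS}, and lists linear time as open for both problems.

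Theorem \ref{thm:lower} shows that no deterministic scheme for partitioning the comparables and scheduling the searches can remove the overhead entirely. Theorem \ref{thm:graph} shows that this remains so when the black box is known to be a plain graph search. We do not settle whether a deterministic algorithm with full access to the graph can run in linear time.

Inverse-Ackermann lower bounds in other restricted models go back to Tarjan \cite{Tarjan} for set union, and Pettie \cite{Pettie} proved one for the comparisons in online spanning tree verification. Our upper bounds resemble those for minimum spanning trees \cite{Chazelle,KKT,PR}, although there linear time does hold with high probability \cite{KKT}. Two devices below are borrowed in spirit: a fixed schedule of time limits, as in Luby et al.\ \cite{LSZ}, and a random shift of geometrically spaced limits, as in Kao et al.\ \cite{KRT}. The only algorithm we use without proof is linear-time median finding \cite{BFPRT}.

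The lower bound is proved in Section \ref{sec:lower} and the algorithms are given in Section \ref{sec:alg}. Section \ref{sec:app} turns to paths and games.

\section{The Lower Bound}
\label{sec:lower}

Theorem \ref{thm:lower} will follow from a quantitative statement.

\begin{proposition}
\label{prop:main}
Let $k\geq 2$ and $n\geq A_{2k+5}(\rho)$. A reduction that performs at most $T=k\xi/32$ operations errs on some instance with probability at least $1/A_{2k+5}(\rho)$.
\end{proposition}

The adversary keeps an insertion running unless its set is nearly a prefix of the sorted order. Each insertion kept running confines the adversary to a narrower range of ranks. It can release such insertions only by spending potential, and it arranges to do so mostly when the reduction has paid $k$ steps for each unit spent. The crux is that the ranges then become nested only to a depth independent of $n$.

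We fix the parameters first. Let $\kappa=100k\rho$ and
\[
d_0=0,\quad d_{t+1}=\kappa 2^{d_t},\qquad
F_1(t)=t+1,\quad F_{j+1}(t)=F_j^{(d_{t+1})}(t+1).
\]
Put $H=F_k(1)$ and $G=2^{d_{H+1}}$. Solving these recurrences (see Appendix) gives
\begin{equation}
\label{eq:size}
2(G+1)^{4G^2}\leq A_{2k+5}(\rho),
\end{equation}
so $H\leq G\leq n$. For $0\leq t\leq H$ define
\[
g=\lfloor n/G\rfloor,\quad \gamma=\lfloor \xi/(2G)\rfloor,\quad \Lambda=\gamma G,\quad
\ell_t=gG2^{-d_t},\quad a_t=\Lambda 4^{-d_t}.
\]
Then $\xi/4\leq\Lambda\leq\xi/2$ and $n2^{-d_t}/2\leq\ell_t\leq n2^{-d_t}$. Also, $\ell_t$ is a multiple of $8g$, and $a_t$ is a multiple of $\gamma$ with $a_t\geq k\gamma$.

\subsection{The Instances}

A \emph{trigger} is a monotone property of subsets of $[n]$ that the empty set lacks. A set with the property \emph{fires} the trigger. Given some triggers, each with a \emph{level} in $\{0,\ldots,\Lambda\}$, let $\lambda(S)$ be the highest level of a trigger fired by $S$, or $0$ if there is none. Provided $\lambda([n])=\Lambda$, this defines an instance. We let $f(S)=1$ exactly when $\lambda(S)=\Lambda$, and let the insertion leading from $S'$ to $S$ take $1+\lambda(S)-\lambda(S')$ steps. The potential is $V(S)=|S|+\lambda(S)\leq\xi$.

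The steps of this insertion amount to \emph{queries} $(S,z)$, meaning ``is $\lambda(S)\leq z$?'', for $z=\lambda(S'),\lambda(S')+1,\ldots$ until the first yes. The reported bit is $1$ if that yes comes at $z=\Lambda$. If it comes earlier, we say that $S$ is \emph{accepted}. The empty set counts as accepted at $z=0$.

\subsection{The Adversary}

Fix a deterministic reduction with at most $T$ operations, and an order of the comparables. Comparisons are answered truthfully. The adversary chooses the triggers as the run proceeds.

Let $q$ be the size of the largest set accepted so far, rounded up to a multiple of $g$. A \emph{new trigger of width} $\ell$ is the property
\begin{equation}
\label{eq:trigger}
|S|>q\quad\mbox{and}\quad S\not\subseteq P(q+\ell),
\end{equation}
with $q$ frozen at its current value and $P(r)=[n]$ for $r>n$. No set accepted so far fires a new trigger. The trigger becomes \emph{stale} once $q$ has grown by at least $\ell/2$ since its creation.

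The adversary keeps a number $v$, initially $0$, and a stack $\tau_1,\ldots,\tau_h$ of \emph{active} triggers whose levels are undecided. The trigger $\tau_t$ has width $\ell_t$, and initially $h=1$. To \emph{retire} a trigger is to remove it from the stack and give it the current $v$ as its level. Each active trigger has a counter $z_t$, which is $0$ at its creation. Put
\[
r_t=\max(v,z_t,z_{t+1},\ldots,z_h),
\]
so that $r_1\geq\cdots\geq r_h\geq v$. Some indices $t<h$ are \emph{marks}, and each mark has a \emph{credit} $c_t$.

A query with $z=\Lambda$ is answered yes. Consider a query $(S,z)$ with $z<\Lambda$. If $S$ fires an active trigger, the query is \emph{charged} to the one with the smallest index $u$. The reply is then no, and we set $z_u:=\max(z_u,z+1)$. Otherwise the reply is computed from the retired triggers.

After each query, the adversary repeatedly applies the first applicable rule below, until none applies.
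\begin{enumerate}
\item \emph{Pop.} Suppose a mark $t$ is the $k$'th mark from the bottom, or has $c_t\geq k(r_t-v)$. Raise $v$ to $r_t$, rounded up to a multiple of $\gamma$. Retire $\tau_t,\ldots,\tau_h$, erase all marks $\geq t$, set $h:=t$ and create a new $\tau_h$.
\item \emph{Merge.} If consecutive marks $s<t$ have $r_s=r_t$, erase the mark $t$ and add $r_s-v$ to $c_s$.
\item \emph{Renew.} If $\tau_h$ is stale, add $a_h$ to $v$, retire $\tau_h$ and create a new $\tau_h$.
\item \emph{Push.} If $r_h=v+a_h$, make $h$ a mark with credit $a_h$, increase $h$ by one and create a new $\tau_h$.
\end{enumerate}
This process ends, since the last two rules do not apply to a freshly created $\tau_h$, and the first two reduce the number of marks.

\subsection{Analysis}

We first check that the stack stays within the range of our parameters.

\begin{lemma}
\label{lem:height}
At all times, $h\leq H$.
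\end{lemma}
\begin{proof}
When a mark is merged into $s$, Pop does not apply, so $c_s<k(r_s-v)\leq k\Lambda$. The merge therefore multiplies $c_s$ by more than $1+1/k$, and $k$ merges at least double it. The credit starts at $\Lambda 4^{-d_s}$. Hence during its lifetime the mark $s$ receives at most $k(2d_s+\lceil\log_2 k\rceil)<d_{s+1}$ merges.

We maintain an ordered tree on $1,\ldots,h-1$. Its preorder is the natural order, and the marks form a path from the root, each being the last child of the previous one. A push adds a last child to the last mark, or creates the root. A pop deletes the subtree of $t$. When $t$ is merged into $s$, it stays a child of $s$, and the next mark, if there is one, moves with its subtree to become the last child of $s$. All three operations preserve the stated properties.

There are never more than $k$ marks and no node ever moves down, so the tree has at most $k$ layers. Every child of $s$, except possibly one mark, was merged into $s$. Thus $s$ has at most $d_{s+1}$ children. By induction on $j$, a subtree with root $t$ and at most $j$ layers has all its labels below $F_j(t)$: the subtrees of the children occupy consecutive intervals starting at $t+1$, and $F_{j-1}$ is increasing. So no push can ever add the node $H=F_k(1)$.\qed
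\end{proof}

\begin{lemma}
\label{lem:step}
A query $(S,z)$ with $z<\Lambda$ either has $z\leq v$, or is charged to a trigger $\tau_u$ with $z\leq z_u$. Consequently, a query raises each $r_t$ by at most one, and does so for at most one mark $t$.
\end{lemma}
\begin{proof}
We use induction over the run. As long as the lemma holds, we have $r_h\leq v+a_h$ at all times, because $r_h=v$ when $\tau_h$ is created and Push prevents a query from being asked at equality. Hence every trigger is retired at a level no smaller than its counter.

If the query is the first of its insertion, then $z$ is the value at which the starting set was accepted. That acceptance was not charged, so $z\leq v$. Otherwise $(S,z-1)$ was answered no earlier. If that query was not charged, or was charged to a trigger that has since been retired, then $z\leq v$. If it was charged to a trigger $\tau_u$ that is still active, then $z\leq z_u$. The triggers below $\tau_u$ have not changed, so the present query is charged to $\tau_u$ too.

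It follows that $r_t$ can change only from $z$ to $z+1$. When a query is asked, Merge does not apply, so the marks have distinct values $r_t$.\qed
\end{proof}

\begin{lemma}
\label{lem:volume}
At all times, $v\leq 3\Lambda/4$.
\end{lemma}
\begin{proof}
Let $Z$ be the total credit given out by pushes. Before a push at index $h$, the difference $r_h-v$ has grown from $0$ to $a_h$ while the current $\tau_h$ was on top. This takes at least $a_h$ queries, so $Z\leq T$.

Consider $\Phi=\sum (r_t-v+c_t)\geq 0$, summed over the marks $t$. A query increases $\Phi$ by at most $1$ and a push increases it by $2a_h$. Merges and renewals do not increase it. A pop with $r_t-v=\Delta$ decreases it by at least $k\Delta$, since either $k$ terms each drop by at least $\Delta$, or a credit of at least $k\Delta$ is erased. So the values $\Delta$ sum to at most $(T+2Z)/k\leq 3T/k$. There are no more pops than pushes, hence at most $Z/(k\gamma)$, and rounding adds at most $T/k$. Altogether, pops raise $v$ by at most $4T/k=\xi/8\leq\Lambda/2$.

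Since $q\leq 2n$, there are at most $4n/\ell_t\leq 8\cdot 2^{d_t}$ renewals at index $t$. Renewals therefore raise $v$ by at most $8\Lambda\sum_{t\geq 1}2^{-d_t}\leq\Lambda/4$.\qed
\end{proof}

It remains to show that the reduction cannot work its way through the range of an active trigger. Call the order \emph{good} if, for each $0\leq t<H$, the number $q$ grows by at most $\ell_t/2$ in every period throughout which $h>t$. The case $t=0$ says that $q\leq\ell_0/2\leq n/2$ during the whole run.

\begin{lemma}
\label{lem:good}
At least half of all orders are good.
\end{lemma}
\begin{proof}
Take an order that is not good and the least $t$ that violates the condition. Put $\ell=\ell_{t+1}$. There is a closed interval $I\subseteq[0,n/2]$ of length $\ell_t/2$ such that, for every multiple $p$ of $g$ in $I$, the number $q$ moves from $p$ to $p+g$ while $h>t$. The move is caused by $S_p$, the first accepted set of size $p+1$. This set meets the size condition of the top trigger but does not fire it. Hence $S_p\subseteq P(p+\ell)$.

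Let $p$ and $p'=p+4\ell$ be multiples of $4\ell$ in $I$. Both $S_p$ and $S_{p'}$ lie in $P(p'+\ell)$, so $|S_{p'}\setminus S_p|\leq 5\ell$. Of the $4\ell$ elements with ranks in $(p+\ell,p'+\ell]$, none is in $S_p$ and at most $\ell$ are missing from $S_{p'}$. There are at least $\ell_t/(8\ell)-2\geq\ell_t/(16\ell)$ such pairs $p,p'$. So there are $m=\ell_t/8$ ranks $r$ for which the element of rank $r$ lies in a set of size at most $5\ell$ that is determined by $r$, $t$ and the sequence of replies seen by the reduction.

Now fix a sequence of replies, a value of $t$ and a set of $m$ ranks. A uniformly random order fills these ranks from their prescribed sets with probability at most
\[
(10\ell/n)^m\leq 2^{-md_{t+1}/2}\leq 2^{-\kappa n/32}\leq 2^{-3k\rho n}.
\]
Each operation has at most three outcomes, so the number of choices to be fixed is at most $3^T\cdot H\cdot 2^n\leq 2^{k\rho n}$. A union bound completes the proof.\qed
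\end{proof}

\begin{proof}[of Proposition \ref{prop:main}]
Run a deterministic reduction against the adversary on a good order. At the end, form one instance by giving level $\Lambda$ to all active triggers. Form a second by also adding a new trigger of width $0$ and level $\Lambda$. Both are valid, since $[n]$ fires $\tau_1$.

Both instances agree with every reply. A no was justified either by a retired trigger, or by an active one whose final level is at least its counter. An accepted set fired no trigger that was active at the time, and fires none created later.

Let $q_t$ be the value of $q$ when the final $\tau_t$ was created. The top trigger is not stale. For $t<h$, the trigger $\tau_t$ was not stale at the push that covered it, and $h>t$ has held ever since. As the order is good, we get $q<q_t+\ell_t$ for all $t\leq h$. Thus $P(q+1)$ fires no active trigger, and by Lemma \ref{lem:volume} all retired levels are below $\Lambda$. The answer therefore has rank greater than $q+1$ in the first instance, and rank exactly $q+1$ in the second. The reduction errs on one of them.

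Each of these instances is described by the order together with a \emph{pattern}. The pattern assigns a level in $\{0,\gamma,\ldots,G\gamma\}$ to each pair $(q,q+\ell)$ of multiples of $g$ in $[0,n]$. There are at most $(G+1)^{4G^2}$ patterns, and whether $\lambda([n])=\Lambda$ depends on the pattern alone. Choose an order and a valid pattern uniformly and independently. By Lemma \ref{lem:good} and (\ref{eq:size}), every deterministic reduction with at most $T$ operations errs with probability at least $1/A_{2k+5}(\rho)$. Averaging over the coins of a randomized reduction gives the claim.\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:lower}]
Let $\alpha=\alpha_\rho(\min(n,1/\delta))$. If $\alpha\geq 10$, take $k=\lfloor(\alpha-6)/2\rfloor$. Then $A_{2k+5}(\rho)<\min(n,1/\delta)$, and Proposition \ref{prop:main} applies.

For smaller $\alpha$ we only need the bound $\Omega(\xi)$. Use $\Lambda=\xi-n$. In one instance let $\lambda(S)=\Lambda$ for every nonempty $S$, and obtain another by lowering $\lambda(P(1))$ to $\Lambda-1$. Their answers differ, and fewer than $\xi-n\geq\xi/2$ operations cannot tell them apart.\qed
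\end{proof}

\section{Algorithms}
\label{sec:alg}

Let $x$ be the least power of two with $x\geq\rho$, and put $y_t=2^tx$. For $t\geq 1$, the \emph{groups of depth $t$} are the rank intervals produced by $10y_t$ rounds of halving at medians, singletons being left alone. The only group of depth $0$ is $[n]$. Groups are computed only when needed.

The plan is to insert a whole group under a time limit, and to split it only if the attempt fails. The limit at depth $t$ is $B_t=\xi2^{-p_t}$, with exponents $p_t$ chosen below. We call $\Search([n],0)$, where $\Search(U,t)$ does the following.

\begin{enumerate}
\item Split $U$ into its groups of depth $t+1$.
\item For each of these groups $U'$, in increasing order:
\begin{enumerate}
\item If $U'$ is a singleton, insert its element. If $1$ is reported, output that element and halt.
\item Else, insert the elements of $U'$ in any order, for at most $\lfloor B_{t+1}\rfloor$ steps in total. Unless all insertions end and report $0$, the group \emph{fails}: undo these steps and call $\Search(U',t+1)$.
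\end{enumerate}
\end{enumerate}

Whenever a group is reached, the current set consists of all elements preceding it and has $f=0$. So the output is correct. For a group $U=P(r')\setminus P(r)$, let $V_U=V(P(r'))-V(P(r))$. These numbers are positive, and they sum to at most $\xi$ over disjoint groups. A failed group of depth $t$ that does not contain the answer has $V_U>B_t$. The \emph{waste} $W$ is the sum of the limits of all such groups.

\begin{lemma}
\label{lem:overhead}
If the $p_t$ are distinct positive integers with $p_t\leq 5y_t$, the algorithm uses $O(nx)$ comparisons and $O(\xi+W)$ time.
\end{lemma}
\begin{proof}
The first split costs $O(nx)=O(\xi)$. At depth $t\geq 1$, at most $2^{5y_t}+1$ groups fail. Each has at most $2n2^{-10y_t}$ elements and is halved for $10y_t$ rounds. Summed over $t$, this costs $O(n)$.

The insertions that are kept take at most $\xi$ steps. Failed groups containing the answer take at most $\sum_t B_t\leq\xi$ steps, and the other failed groups take at most $W$. With a log of memory writes, a step is undone in constant time.\qed
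\end{proof}

For any $\beta>0$, summing a geometric series gives
\begin{equation}
\label{eq:shift}
\sum_{j\geq 0:\ \beta2^{-j}<V_U}\beta2^{-j}\leq 2\min(V_U,\beta).
\end{equation}
Hence, if $p_t$ is uniform among $N$ consecutive integers, the expected waste at depth $t$ is at most $2\xi/N$.

Without randomness a single depth may waste $\Theta(\xi)$, so many depths must be made to share that cost. A \emph{suffix minimum} of a sequence is an entry smaller than all later entries. The following schedule is constructed in the Appendix.

\begin{lemma}
\label{lem:schedule}
For all $k\geq 1$ and $x\geq 2$ there are distinct integers $e_1,\ldots,e_L$ with $x<e_s\leq 2^sx$ and $2^Lx\geq A_k(x)$, such that every prefix of the sequence has at most $k$ suffix minima.
\end{lemma}

\begin{lemma}
\label{lem:waste}
Let $j$ be uniform in $\{0,\ldots,N-1\}$. Suppose $L$ consecutive depths use the exponents $4Ne_1+j,\ldots,4Ne_L+j$. Then their total expected waste is at most $4k\xi/N$.
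\end{lemma}
\begin{proof}
Let $\mathcal F$ consist of the groups at these depths that do not contain the answer and that fail for some outcome of the random choices. A group is reached only if its ancestors other than $[n]$ have failed. So any group lying between two nested members of $\mathcal F$ is also in $\mathcal F$.

For $U\in\mathcal F$ at the $s$'th of these depths, put $\beta_U=\xi2^{-4Ne_s}$ and $m_U=\min(V_U,\beta_U)$. Since $U$ can fail, $m_U\geq\beta_U2^{-N}$. By (\ref{eq:shift}), it suffices to prove $\sum_{U\in\mathcal F}m_U\leq 2k\xi$.

Call $U\in\mathcal F$ \emph{exposed} if no descendant in $\mathcal F$ has a larger $\beta$. In a chain of nested exposed groups, each corresponds to a suffix minimum of the prefix of the schedule that ends at the innermost one. Such a chain has at most $k$ members. The exposed groups thus split into $k$ families of disjoint groups, and their $m_U$ sum to at most $k\xi$.

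Assign every other member of $\mathcal F$ to a descendant $U'\in\mathcal F$ with largest $\beta$. This descendant is exposed. The groups assigned to $U'$ are ancestors of it, with distinct values of $\beta$ smaller than $\beta_{U'}$. These values sum to at most $2\beta_{U'}2^{-4N}\leq m_{U'}$.\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:upper}]
Take the schedule for $k=\alpha_\rho(\min(n,1/\delta))$, so that $y_L\geq\min(n,1/\delta)$. Let $p_t=4e_t$ for $t\leq L$, and let $p_t$ be uniform in $(4y_t,5y_t]$ for $t>L$. Lemma \ref{lem:overhead} applies. By Lemma \ref{lem:waste} with $N=1$, the first $L$ depths always waste at most $4k\xi$.

If $y_L\geq n$, no further depth is reached and the algorithm is deterministic. Otherwise the remaining expected waste is at most $\sum_{t>L}2\xi/y_t=2\xi/y_L\leq 2\delta\xi$. By Markov's inequality, it exceeds $2\xi$ with probability at most $\delta$.\qed
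\end{proof}

\begin{proof}[of Theorem \ref{thm:bits}]
Take the schedule for $k=\alpha_\rho(n)$. Put $N=2^b$, discarding bits if necessary so that $N\leq 2k$, and draw $j$ uniformly from $\{0,\ldots,N-1\}$. Let
\[
p_t=2^t+(j\bmod 2^t)\quad(1\leq t\leq b),\qquad p_{b+s}=4Ne_s+j\quad(1\leq s\leq L).
\]
No further depth is reached, and Lemma \ref{lem:overhead} applies. By (\ref{eq:shift}) and Lemma \ref{lem:waste}, the expected waste is at most $\sum_{t=1}^b 2\xi/2^t+4k\xi/N=O(\xi(1+k/N))$.

Conversely, suppose a reduction never errs, uses $b$ bits, and performs at most $E$ operations in expectation on every instance. Run its $2^b$ deterministic versions in lockstep until one halts. This is a deterministic reduction with at most $2^bE$ operations, so $E=\Omega(\xi\,\alpha_\rho(n)/2^b)$ by Theorem \ref{thm:lower}. The two instances at the end of the proof of that theorem give $E=\Omega(\xi)$.\qed
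\end{proof}

Only $O(\log\log n)$ depths contain groups that are not singletons, so the exponents can be generated on demand at negligible cost. Taking $x=2$ instead gives the same time bounds with $\alpha_2$ in place of $\alpha_\rho$, and keeps the $O(n)$ worst-case comparison bound of \cite{Andersson}.

\section{Applications to Paths and Games}
\label{sec:app}

\subsection{Bottleneck Paths}

Here the comparables are arc weights in a digraph, and $f(S)=1$ if the target is reachable from the source using the arcs in $S$. We also allow \emph{free} arcs, of weight $-\infty$, which are always present. The usual incremental search scans the inserted arc, then scans every present arc that leaves a newly reached vertex, and then reports whether the target has been reached.

The triggers (\ref{eq:trigger}) are not of this kind. For deterministic reductions, however, the lower bound survives.

\begin{theorem}
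\label{thm:graph}
A deterministic reduction needs $\Omega(\xi\,\alpha_\rho(n))$ operations even if the black box is promised to be this search, at one step per scanned arc, on a directed multigraph with $n$ weighted arcs and at most $\xi-n$ free arcs.
\end{theorem}
\begin{proof}
We change the triggers of Section \ref{sec:lower}. Let $D$ be the union of the sets accepted so far, and let $q=|D|$. The \emph{window} of a new trigger of width $\ell$ consists of the $\ell$ smallest elements outside $D$. A set fires the trigger if it has an element outside both the window and $D$, with $D$ frozen at its current value. Again no set accepted so far fires a new trigger, and the proofs of Lemmas \ref{lem:height}--\ref{lem:volume} are unchanged.

To replace Lemma \ref{lem:good}, list the elements in the order in which they join $D$. This list is determined by the replies. An element that joins while $h>t$ is among the $\ell_{t+1}$ smallest of those not yet in $D$. For a fixed list and a random order, the rank of the $i$'th entry among the elements not listed before it is uniform in $[n-i+1]$, independently for different $i$. So $m=\ell_t/8$ given positions $i\leq n/2$ all have such a rank at most $\ell_{t+1}$ with probability at most $(2\ell_{t+1}/n)^m$. The earlier union bound yields an order for which, for every $t$, fewer than $\ell_t/8$ of the first $n/2$ entries join while $h>t$. By the case $t=0$, the list has no other entries. This order is good.

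As before, the run ends with $q<q_t+\ell_t$ for all $t\leq h$. The smallest element $e$ outside $D$ therefore lies in every active window. It is the answer to the second instance in the proof of Proposition \ref{prop:main}, but not to the first, so the reduction errs on one of them.

These instances satisfy $\lambda(S)=\max_{e\in S}\lambda(\{e\})$, and so do the two used for small $\alpha$. To realize such a function, take vertices $u_0,\ldots,u_\Lambda$ with source $u_0$ and target $u_\Lambda$. Add a free arc from $u_i$ to $u_{i-1}$ for each $i\geq 1$, and let comparable $e$ be the weight of an arc from $u_0$ to $u_{\lambda(\{e\})}$. The insertion leading from $S'$ to $S$ scans exactly $1+\lambda(S)-\lambda(S')$ arcs.\qed
\end{proof}

These graphs are easy to solve once they can be inspected. The theorem says that a deterministic linear-time algorithm must learn more from a search than its duration and its outcome.

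\subsection{Games}

The three games treated in \cite{Andersson} all have incremental algorithms of linear cost. Each maintains the least set of \emph{won} vertices closed under a counting rule, and $f(S)=1$ when the start vertex is won.

In a \emph{simple recursive game}, also called a deterministic graphical game \cite{AHMS}, terminals carry payoffs and infinite play pays $0$. Two backward searches determine the sign of the value. Suppose it is negative, the positive case being symmetric. We insert the negative terminals, which are then won. A vertex of Min is won when some successor is, and a vertex of Max when all successors are.

In a \emph{maximum payoff game}, Max receives the largest weight that is ever traversed. We insert arcs, with the order of the weights reversed. Call an arc good if it is in $S$ or leads to a won vertex. A vertex of Max is won when some outgoing arc is good, and a vertex of Min when all are.

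In \emph{widest path interdiction}, an interdictor deletes a limited number of outgoing arcs at each vertex, so as to minimize the width of the widest path to a destination. We again insert arcs in reversed order. The destination is won, and so is every vertex with more arcs in $S$ leading to won vertices than may be deleted there.

With a counter at each vertex, an insertion takes constant time plus time proportional to the number of newly won vertices and their incident arcs. So we may take $V(S)$ proportional to $|S|+\sum(1+\deg u)$, summed over the won vertices $u$. The same potential, with reached vertices, serves for bottleneck paths. Section \ref{sec:alg} now gives the following.

\begin{corollary}
On a graph with $m$ vertices and arcs in total, the value of a directed bottleneck path problem, or of any of these three games from a given start vertex, can be computed without error using $O(m)$ comparisons, $b$ random bits and $O(m(1+\alpha_2(m)/2^b))$ expected time. In particular, $\lceil\log_2\alpha_2(m)\rceil$ random bits suffice for linear expected time.
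\end{corollary}

\section*{Appendix: Two Ackermann Recurrences}

The function $A_i(y)$ is increasing in both arguments, and $A_i(y)\geq y+i$. Since $A_{i+1}(y)\geq A_i(A_i(y))$ for $y\geq 2$, we have
\begin{equation}
\label{eq:compose}
A_i(A_j(y))\leq A_{\max(i,j)+1}(y).
\end{equation}

\subsection*{The Parameters of the Adversary}

We prove (\ref{eq:size}). We have $d_1=\kappa$, and $d_{t+1}\leq 2^{2d_t}\leq A_1(A_1(d_t))$ for $t\geq 1$. So for $y\geq\kappa$,
\[
d_{y+1}\leq A_1^{(2y)}(y)\leq A_2(2y)\leq A_3(y).
\]
Next, $F_j(y)\leq A_{2j+1}(y)$ for $y\geq\kappa$. This is clear for $j=1$, and with $z=A_3(y)$ the induction step is
\[
F_{j+1}(y)\leq A_{2j+1}^{(z)}(z)=A_{2j+2}(A_3(y))\leq A_{2j+3}(y).
\]
Using (\ref{eq:compose}), we obtain in turn $H\leq A_{2k+1}(\kappa)$, $d_{H+1}\leq A_{2k+2}(\kappa)$, $G\leq A_{2k+3}(\kappa)$ and
\[
2(G+1)^{4G^2}\leq 2^{2^G}\leq A_2(G)\leq A_{2k+4}(\kappa).
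\]
Finally, $\kappa\leq 2^{2^{k+\rho}}\leq A_2(A_k(\rho))\leq A_{k+1}(\rho)$, so the last bound is at most $A_{2k+5}(\rho)$.\qed

\subsection*{The Schedule of Time Limits}

We prove Lemma \ref{lem:schedule}. Let $\sigma(0,x)$ be the empty sequence. To build $\sigma(k,x)$, do the following for $E=2x,2x-1,\ldots,x+1$. Append $E$, and then append $\sigma(k-1,2^tx)$, where $t$ is the number of entries so far. We verify the properties by induction on $k$.

A recursive block occupying positions $t+1,\ldots,t'$ has its entries in $(2^tx,2^{t'}x]$, and the entry at position $s$ is at most $2^sx$. These intervals are disjoint from each other and from $(x,2x]$. So the entries are distinct and satisfy $x<e_s\leq 2^sx$.

In any prefix, the last value $E$ appended is smaller than all earlier entries. The suffix minima are thus this $E$ and at most $k-1$ entries of the block that follows it.

For $k=1$ the length is $x$, and $2^xx\geq A_1(x)$. For $k>1$, each of the $x$ iterations raises the quantity $y=2^tx$ to at least $A_{k-1}(y)$. Hence $2^Lx\geq A_{k-1}^{(x)}(x)=A_k(x)$.\qed

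\end{document}
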